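\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Core Numbers Determine the Minimax Regret of\\ Multi-Agent Architecture Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural architecture search can be cast as a bandit problem in which $N$ agents each choose one of $K$ operations and then observe a single shared loss. The regret against the best architecture after $T$ rounds is of order $N\sqrt{KT}$ when the loss is additive over the agents, and exponential in $N$ when the loss is arbitrary. We determine what happens in between. Suppose that the loss is a sum of terms, each involving a bounded number of agents, and let $c_i$ be the core number of agent $i$ in the hypergraph of these interactions. For fixed $K$, every such hypergraph and every horizon, the minimax cumulative and simple regrets both equal $\min\{T,\sqrt T\sum_i\sqrt{c_i}\}$ up to a power of $\log N$. When all groups of $q$ agents interact we also determine the dependence on $K$: the rate is $\min\{T,\sqrt{N^{q+1}K^qT}\}$ up to logarithms. The upper bounds hold for adversarial losses and the lower bounds for stationary ones. As a consequence, uniform random sampling followed by least squares is nearly minimax optimal for recommending an architecture, on every interaction structure.
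\end{abstract}

\section{Introduction}

A neural architecture is a list of discrete choices, and the value of each choice depends on the others. Weight sharing \cite{enas,darts} makes one noisy evaluation of an architecture cheap. It leaves open how many evaluations are needed to find a good architecture among exponentially many.

Lopes et al.~\cite{manas} gave this question a precise form in MANAS. Each of $N$ agents picks one of $K$ operations, and the only feedback is the validation loss of the resulting network. The losses are treated as adversarial because the shared weights keep changing. The goal is small regret against the best \emph{architecture}, and their analysis addresses it for losses that are additive over the agents. For non-linear losses they prove a bound of $\mathcal O(N\sqrt{TK\log K})$ on a weaker quantity, the sum of the regrets of single agents with the other agents held fixed. That quantity can vanish at a poor local optimum. Some weakening is unavoidable, since an arbitrary loss is a bandit with $K^N$ unrelated arms.

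This leaves the question that motivates a multi-agent approach: \emph{which interactions between agents make the global optimum expensive, and how expensive do they make it?} We answer it for every interaction structure of bounded order. The number of parameters does not determine the answer, and neither do the degrees or the treewidth. Each agent contributes the square root of its \emph{core number}. This is the largest $c$ for which the agent belongs to a group whose members all take part in at least $c$ interactions inside the group.

Our contributions are as follows.
(1) An algorithm whose cumulative regret is $\mathcal O(\sqrt T\sum_i\sqrt{c_i})$ for fixed $K$ and fixed order. It can be polynomially better than the general bound for linear bandits.
(2) A lower bound that matches it, up to a power of $\log N$, on every structure and at every horizon. This is the main technical result.
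(3) The same characterisation for simple regret, where random sampling attains it.
(4) The optimal dependence on $K$, up to logarithms, when all interactions of a given order are present.

\section{Related work}

MANAS \cite{manas} supplies our protocol and both notions of regret. Its additive case is the multi-task bandit of Cesa-Bianchi and Lugosi \cite{comband}. For losses in $[0,1]$ the rate there is $N\sqrt{KT}$ up to logarithms, by the lower bounds of Cohen, Hazan and Koren \cite{chk} and Ito et al.~\cite{ito}. We borrow from \cite{chk} the device of adding one common noise variable to the losses of all actions.

Amin, Kearns and Syed \cite{aks} studied payoffs that are sums of local terms and are observed only in aggregate. They obtained regret of order $T^{2/3}$ in a stochastic model that also has contexts. Without contexts the model is a linear bandit, so Bubeck, Cesa-Bianchi and Kakade \cite{bck} give $\mathcal O(\sqrt{dNT\log K})$, where $d$ is the number of parameters. To our knowledge this was the best upper bound for a general structure. For pairwise interactions and fixed $K$, we know of no earlier lower bound above the additive rate $N\sqrt T$.

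Other polynomial bandits have smaller rates than ours. Quadratic forms on the sphere in $\R^N$ admit regret $\tilde{\mathcal O}(N\sqrt T)$ \cite{pca}. The rate $\sqrt{N^qT}$ arises for low-rank polynomials of degree $q$ on the ball \cite{huang}, and for polynomial links on small subsets \cite{han}. On the hypercube we find $N^{3/2}\sqrt T$ already for quadratics.

Maiti, Xu and Jamieson \cite{mxj} characterise \emph{non-adaptive} identification of a near-optimal arm in stochastic linear bandits by a Gaussian width. They show that adaptivity gains only logarithmic factors for several action sets with additive rewards, including the multi-task bandit. They also construct a set on which it gains a polynomial factor, because the best value in a region can be estimated cheaply. Our upper bound on simple regret is essentially a computation of their width, adapted to adversarial losses. Our lower bound shows that, for fixed $K$, no interaction structure allows such a gain.

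\section{Preliminary: Interaction Structures}

An architecture is a vector $a\in[K]^N$, with $K\ge2$. An \emph{interaction structure of order $q$} is a family $E$ of non-empty subsets of $[N]$, called edges, that have size at most $q$ and include all singletons. Its loss space is
\[
\F=\Big\{a\mapsto\sum_{e\in E}f_e(a_e)\ :\ f_e:[K]^e\to\R\Big\}.
\]
Order $1$ gives the additive model. For $U\subseteq[N]$, let $\deg_U(j)$ count the edges $e$ with $j\in e\subseteq U$. The core numbers \cite{seidman} and our complexity measure are
\[
c_i=\max_{U\ni i}\ \min_{j\in U}\deg_U(j),\qquad \Gamma=\sum_{i=1}^N\sqrt{c_i}.
\]
Since $1\le c_i\le\deg_{[N]}(i)$, we have $N\le\Gamma\le\sqrt{qN|E|}$. The core numbers are computed by repeatedly deleting an agent of smallest degree. The following standard facts \cite{mb} are proved in Appendix~\ref{app:order}.

\begin{lemma}\label{lem:core}
(a) For every $c$, each member $j$ of $U=\{i:c_i\ge c\}$ has $\deg_U(j)\ge c$.
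(b) The agents can be numbered so that $c_1\ge\dots\ge c_N$ and at most $c_i$ edges have largest element $i$.
\end{lemma}

We use this numbering throughout. The notation $\gtrsim$ hides positive constants that depend only on $q$.

\section{Online Multi-agent Learning with Interactions}

\subsection{The search problem}

The learner knows $E$ and $T$. An adversary fixes losses $\ell_1,\dots,\ell_T\in\F$ with values in $[0,1]$. In round $t$ the learner draws an architecture $A_t$ and observes only $\ell_t(A_t)$. After round $T$ it recommends $A_{T+1}$. Following \cite{manas}, the \emph{cumulative regret} and the unnormalised \emph{simple regret} are
\[
\mathcal R_T=\E\sum_{t=1}^T\ell_t(A_t)-\min_a\sum_{t=1}^T\ell_t(a),\qquad
r_T=\E\sum_{t=1}^T\ell_t(A_{T+1})-\min_a\sum_{t=1}^T\ell_t(a).
\]
We write $\mathcal R_T^\star$ and $r_T^\star$ for their minimax values, that is, the infimum over learners of the supremum over loss sequences.

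\subsection{The minimax regret}

\begin{theorem}\label{thm:main}
For every $q$ there is $\kappa_q>0$ with the following property. For all $N,T\ge1$ and $K\ge2$, and every interaction structure of order $q$, both $\mathcal R^\star_T$ and $r^\star_T$ lie between
\[
\frac{\kappa_q}{(\log eN)^{3q/2+1}}\,\min\big\{T,\ \Gamma\sqrt T\big\}
\qquad\text{and}\qquad
\min\big\{T,\ 14\,\Gamma\sqrt{K^qT\log K}\big\}.
\]
\end{theorem}

In the search space of \cite{manas}, $K=8$ while $N$ grows with the depth of the network. Theorem~\ref{thm:main} is tight in this regime, and Table~\ref{tab} lists some of its consequences. The next theorem shows that the factor $\sqrt{K^q}$ cannot be improved in general.

\begin{theorem}\label{thm:K}
Let $N\ge q$ and let $E$ contain all non-empty sets of size at most $q$. For all $K\ge2$ and $T\ge1$,
\[
\mathcal R^\star_T,\ r^\star_T\ \gtrsim\ (\log eNK)^{-6q}\,\min\big\{T,\ \sqrt{N^{q+1}K^qT}\big\}.
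\]
\end{theorem}

Here $\Gamma\le N^{(q+1)/2}$, so this matches the upper bound of Theorem~\ref{thm:main} in $N$, $K$ and $T$ simultaneously. Both lower bounds use one fixed function plus i.i.d.\ noise, and neither loses a logarithm of $T$.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Interactions & Order of $\Gamma$\\
\midrule
None (additive loss) & $N$\\
Any forest, planar graph or graph of bounded degree & $N$\\
All pairs inside each of $N/m$ cells of $m$ agents & $N\sqrt m$\\
All pairs that contain one of $m$ hub agents & $N\sqrt m$\\
All pairs inside one group of $m$ agents & $N+m^{3/2}$\\
All sets of at most $q$ agents & $N^{(q+1)/2}$\\
\bottomrule
\end{tabular}
\caption{For fixed $K$ and $q$, the minimax regret is $\min\{T,\Gamma\sqrt T\}$ up to logarithms. In the fifth row with $m=N^{2/3}$ the rate is $N\sqrt T$, whereas the bound of \cite{bck} is $N^{7/6}\sqrt T$.}
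\label{tab}
\end{table}

\section{Adversarial Algorithms}\label{sec:alg}

We give one algorithm for each notion of regret. Both use the least-squares estimate of \cite{comband}. If $A_t$ is drawn from a distribution $\pi_t$ of full support and $(f_m)$ is an orthonormal basis of $\F$ in $L^2(\pi_t)$, this estimate is
\begin{equation}\label{eq:ls}
\hat\ell_t(a)=\ell_t(A_t)\sum_m f_m(A_t)f_m(a).
\end{equation}
It is unbiased and does not depend on the basis.

\subsection{CORE-LS}

\paragraph{Nested softmax sampling for $\mathcal R_T$.}
The agents act in the order $1,\dots,N$, so the densest core moves first. Agent $i$ has its own learning rate
\[
\eta_i=\frac15\sqrt{\frac{\log K}{Td_i}},\qquad d_i=K^qc_i .
\]
The learner keeps a score $S_t:[K]^N\to\R$, starting from $S_1=0$. It sets $V_N=S_t$ and computes
\begin{equation}\label{eq:V}
V_{i-1}(a_{<i})=\frac1{\eta_i}\log\Big(\frac1K\sum_{k}e^{\eta_iV_i(a_{<i},k)}\Big),\qquad i=N,\dots,1 .
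\end{equation}
Each agent then responds to the choices made before it:
\[
\text{Sampling policy:}\qquad \pi^i_t(k\mid a_{<i})\ \propto\ e^{\eta_iV_i(a_{<i},k)} .
\]
Let $\pi_t$ be the resulting joint distribution.

\paragraph{Sequential credit assignment.}
We drop the index $t$ from quantities used within one round. Let $\Pi_i$ be conditional expectation given $a_{\le i}$ under $\pi_t$, and let $\Delta_i=\Pi_i-\Pi_{i-1}$. The credit of agent $i$ is the estimated improvement due to its choice, given the earlier choices. The credit and a bound on its second moment are the following functions of $a_{\le i}$:
\[
Y_i=-\Delta_i\hat\ell_t,\qquad v_i=\sum_m(\Delta_if_m)^2 .
\]
Where $\eta_iv_i\le1$, let $Z_i$ be $Y_i$ clipped to $[-1/(8\eta_i),1/(8\eta_i)]$. Elsewhere let $Z_i=0$. Put $X_i=Z_i-\Pi_{i-1}Z_i$ and $u_i=\min\{1,\eta_iv_i\}$. The update is $S_{t+1}=S_t+g+b$, where
\[
\text{Credit assignment:}\qquad
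g=\sum_i\frac{\log(1+2\eta_iX_i)}{2\eta_i},\qquad b=6\sum_i\big(u_i+\Pi_{i-1}u_i\big).
\]
The recursion \eqref{eq:V} is that of the dilated entropy \cite{hoda}, which has also been used for bandits \cite{nested}. The logarithmic update is that of Prod \cite{prod}, and the variance bonus $b$ follows \cite{exp3,zl}. The additional ingredient is a rank bound. Whatever $\pi_t$ is, the credits of agents $i,\dots,N$ have total second moment at most $d_i+\dots+d_N$ on average. Thus agents with large learning rates never pay for the dense core.

\begin{proposition}\label{prop:core}
CORE-LS satisfies $\E\sum_t(\ell_t(A_t)-\ell_t(a))\le10\,\Gamma\sqrt{K^qT\log K}$ for every $a$. This holds even if $\ell_t$ depends on $A_1,\dots,A_{t-1}$.
\end{proposition}

\subsection{RANDOM-LS}

\paragraph{Uniform sampling for $r_T$.}
Every agent samples uniformly and independently in every round. At the end the learner recommends a minimiser of $\sum_t\hat\ell_t$.

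\begin{proposition}\label{prop:random}
RANDOM-LS satisfies $r_T\le14\,\Gamma\sqrt{K^qT\log K}$.
\end{proposition}

The two propositions are proved in Appendix~\ref{app:upper}. Together they give the upper bound in Theorem~\ref{thm:main}.

\section{Hard Instances}

The usual lower bounds treat one agent at a time. They give only $N\sqrt T$ for fixed $K$, because an agent whose partners stay fixed faces a $K$-armed bandit. To do better, we must stop the learner from discovering where the partners should stay. This section describes the constructions, and Appendix~\ref{app:lower} contains the proofs.

\paragraph{Leaders and followers.}
Inside a suitable core we select a small set of leaders and a larger set of $n$ followers, each with $D$ interaction terms involving leaders. A configuration $x$ of the leaders presents follower $i$ with a number $\ip{J_i}{\varphi_i(x)}$, where $\varphi_i(x)$ is a unit vector in $\R^D$. The follower is rewarded for matching its sign. The value of $x$ is therefore $\sum_i|\ip{J_i}{\varphi_i(x)}|$. If the $J_i$ are standard Gaussian, all configurations have nearly the same value.

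\paragraph{Hiding a better configuration.}
We pick a secret $x^\star$ and multiply the density of $J_i$ by $1-\cos(\omega\ip{J_i}{\varphi_i(x^\star)})$. This raises the value of $x^\star$ by order $n/\omega^2$. As long as the learner has not measured these particular directions accurately, its posterior averages the cosine down to $e^{-\omega^2/4}$. With $\omega^2$ of order $\log N$, the gain is large and the trace it leaves is negligible. The learner cannot aim at the secret directions, so it must measure a substantial part of all $D$ directions.

Gaussians that are modified along one hidden direction are known from computational lower bounds \cite{dks,clwe}. The difficulty of estimating an $\ell_1$ norm from noisy data is also classical \cite{lns,cailow}. We combine the two ideas to limit adaptive experiments.

\paragraph{Many operations.}
For Theorem~\ref{thm:K}, each follower must also find a rare good operation. At the secret configuration almost every follower has one. At many decoy configurations the good operations are concentrated on a few followers. The two cases agree in their low moments, as in lower bounds for estimating the size of a support \cite{wy}.

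\section{Discussion}

\paragraph{Random baselines.}
Random search is often competitive in architecture search \cite{li,manas}. For fixed $K$ and $q$, Theorem~\ref{thm:main} and Proposition~\ref{prop:random} give a worst-case counterpart. Up to logarithms, $\Gamma^2/\varepsilon^2$ evaluations are necessary and sufficient to recommend an architecture with small expected excess loss $\varepsilon$, and these evaluations can be chosen uniformly at random. The recommendation must come from the fitted model, and it will usually not be one of the sampled architectures.

\paragraph{On agent coordination.}
For fixed $K$ and $q$, the per-agent rate $N\sqrt T$ of \cite{manas} is attainable against the best architecture, up to logarithms, exactly when the average of $\sqrt{c_i}$ is polylogarithmic. If all pairs interact, global optimality costs an extra factor $\sqrt N$, even with unlimited communication and computation.

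\paragraph{Limitations.}
Our results count evaluations. The algorithms take exponential time in general, and the problem contains Max-Cut. The structure is assumed known and its order is fixed. We determine the power of $K$ only for complete structures, and we have not optimised the logarithms. As in \cite{manas}, regret refers to the losses generated during the search, not to networks retrained from scratch.

\section{Conclusions}

For a fixed number of operations and interactions of bounded order, the sum of the square roots of the core numbers determines the difficulty of multi-agent search from a shared loss. The same quantity governs cumulative and simple regret, stationary and adversarial losses, and all horizons. The cost of not knowing the structure, and the dependence on $K$ for every structure, remain open.

\appendix

\section{Ordering the Agents}\label{app:order}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
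The set in (a) is the union of all sets with minimum degree at least $c$, and degrees can only grow under unions.

For (b), we assign the numbers from $N$ downwards, always to a remaining agent of smallest core number. Let $U$ be the set of remaining agents and $c$ their smallest core number. Some $j\in U$ has $\deg_U(j)\le c$, since otherwise all members of $U$ would have core number above $c$. The set $U$ still contains every agent of core number above $c$, and by (a) these agents have degree above $c$ in $U$. Hence $c_j=c$, and we give $j$ the number $|U|$.
\end{proof}

Let $\F_i$ be spanned by the constants and the functions of $a_e$ for edges $e\subseteq[i]$. Its members depend only on $a_{\le i}$. We have $\F_N=\F$, and by (b),
\begin{equation}\label{eq:dim}
\dim\F_i-\dim\F_{i-1}\le K^qc_i=d_i .
\end{equation}

\section{Theoretical Guarantees: Upper Bounds}\label{app:upper}

\subsection{CORE-LS}

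\begin{proof}[Proof of Proposition~\ref{prop:core}]
We may assume that the claimed bound is less than $T$. Since $\Gamma\ge N$, this gives $\eta_1\le\dots\le\eta_N\le1/(50N)$. Fix a round, write $\pi=\pi_t$, and let $\E_t$ denote expectation over $A_t$ given the past and $\ell_t$.

\emph{Step 1: the rank bound.}
The $\Delta_j$ are mutually orthogonal projections in $L^2(\pi)$, so
\[
\sum_{j\ge i}\E_\pi v_j=\sum_m\|(I-\Pi_{i-1})f_m\|_{L^2(\pi)}^2 .
\]
The right side does not depend on the orthonormal basis. Choose one that extends a basis of $\F_{i-1}$. The terms from $\F_{i-1}$ vanish and the others are at most $1$. By \eqref{eq:dim} the sum is at most $\sum_{j\ge i}d_j$. Multiplying by $\eta_i-\eta_{i-1}\ge0$, with $\eta_0=0$, and summing over $i$ gives
\begin{equation}\label{eq:rank}
\E_\pi b\le12\sum_i\eta_i\E_\pi v_i\le12\sum_i\eta_id_i .
\end{equation}

\emph{Step 2: the score dominates the regret.}
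All statements in this step hold at each fixed $a$. We have $\E_tY_i=-\Delta_i\ell_t\in[-1,1]$, and $\E_tY_i^2\le v_i$ by orthonormality. Clipping changes a number $y$ by at most $2\eta_iy^2$. Treating the cases $\eta_iv_i\le1$ and $\eta_iv_i>1$ separately, we get
\[
|\E_tZ_i-\E_tY_i|\le2u_i,\qquad \eta_i\E_tZ_i^2\le u_i .
\]
Put $\bar u_i=u_i+\Pi_{i-1}u_i$. Since $\Pi_{i-1}Y_i=0$, it follows that $|\E_tX_i-\E_tY_i|\le2\bar u_i$. Also $\eta_i\E_tX_i^2\le2\bar u_i$. Now $|2\eta_iX_i|\le1/2$, and $\log(1+x)\ge x-x^2$ in this range. Therefore
\begin{equation}\label{eq:dom}
\E_t[g+b]\ge\sum_i\E_t\big[X_i-2\eta_iX_i^2\big]+6\sum_i\bar u_i\ge-\sum_i\Delta_i\ell_t=\E_\pi\ell_t-\ell_t .
\end{equation}

\emph{Step 3: the potential.}
For a function $h$ on $[K]^N$, define $\Psi_\pi(h)=h_0$ through $h_N=h$ and $h_{i-1}=\eta_i^{-1}\log\Pi_{i-1}e^{\eta_ih_i}$. Write $\Psi$ for this functional under the uniform distribution, so that $\Psi(S_t)=V_0$. We have $\pi^i(k\mid a_{<i})=K^{-1}e^{\eta_i(V_i-V_{i-1})}$. Downward induction then shows that \eqref{eq:V}, started from $S_t+h$, produces $V_i+h_i$. Hence
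\[
\Psi(S_{t+1})-\Psi(S_t)=\Psi_\pi(g+b)\le\tfrac12\Psi_\pi(2g)+\tfrac12\Psi_\pi(2b).
\]
The inequality holds because $\Psi_\pi$ is a composition of monotone convex maps.

For $h=2g$, the identities $\Pi_{i-1}X_i=0$ give $h_i=\sum_{j\le i}\eta_j^{-1}\log(1+2\eta_jX_j)$. Thus $\Psi_\pi(2g)=0$. Next, replacing every $\eta_i$ by $\eta_N$ can only increase $\Psi_\pi$, by Jensen's inequality. Since $0\le2\eta_Nb\le24N\eta_N\le1$ and $e^x\le1+2x$ on $[0,1]$,
\[
\Psi_\pi(2b)\le\eta_N^{-1}\log\E_\pi e^{2\eta_Nb}\le4\,\E_\pi b .
\]
With \eqref{eq:rank} and $\Psi(0)=0$, this gives $\Psi(S_{T+1})\le24T\sum_i\eta_id_i$.

Keeping a single term in each sum in \eqref{eq:V} shows that $\Psi(S_{T+1})\ge S_{T+1}(a)-\sum_i\eta_i^{-1}\log K$. By \eqref{eq:dom},
\[
\E\sum_t\big(\ell_t(A_t)-\ell_t(a)\big)\le\E S_{T+1}(a)\le\sum_i\Big(\frac{\log K}{\eta_i}+24T\eta_id_i\Big)\le10\sum_i\sqrt{Td_i\log K}.\qedhere
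\]
\end{proof}

\subsection{RANDOM-LS}

We use Bernstein's maximal inequality \cite[Corollary 2.6 and Theorem 2.10]{blm}. Suppose that each of $X_1,\dots,X_M$ is a sum of independent variables that are bounded by $\beta$ in absolute value and whose second moments add up to at most $v$. Then
\begin{equation}\label{eq:max}
\E\max_j(X_j-\E X_j)\le\sqrt{2v\log M}+\tfrac\beta3\log M .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
For $s\ge0$ let $n_s=|\{i:c_i\ge4^s\}|$. Consider the orthogonal complement of $\F_{n_{s+1}}$ in $\F_{n_s}$ under the uniform distribution. By \eqref{eq:dim}, its dimension $m_s$ is at most $K^q4^{s+1}n_s$. Let $k_s(a,a')=\sum f(a)f(a')$, where the sum runs over an orthonormal basis of this space.

The space is invariant under relabelling the operations of each agent, and these relabellings act transitively on $[K]^N$. Hence $k_s(a,a)=m_s$ for every $a$. It follows that $|k_s|\le m_s$ and $\E\,k_s(A_t,a)^2=m_s$.

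By \eqref{eq:ls}, the error $\sum_t(\hat\ell_t-\ell_t)$ is a constant function plus $\sum_s(e_s-\E e_s)$, where $e_s(a)=\sum_t\ell_t(A_t)k_s(A_t,a)$. The function $e_s$ depends on only $n_s$ agents. The simple regret is at most the expected difference between the largest and smallest values of the error. Put $x_s=m_sn_s\log K$. Applying \eqref{eq:max} to $e_s$ and to $-e_s$ gives
\[
r_T\le\sum_s\Big(2\sqrt{2Tx_s}+\tfrac23x_s\Big).
\]
Since $\sum_s2^sn_s\le2\Gamma$, we have $\sum_s\sqrt{x_s}\le X:=4\Gamma\sqrt{K^q\log K}$. If $X\le\sqrt T$, then $r_T\le(2\sqrt2+\frac23)X\sqrt T\le\frac72X\sqrt T$. Otherwise $r_T\le T\le X\sqrt T$.
\end{proof}

\section{Theoretical Guarantees: Lower Bounds}\label{app:lower}

\subsection{Reduction to Gaussian queries}

It is convenient to maximise a reward $H$. A \emph{$Q$-procedure} has a noise level $\sigma>0$ and makes at most $Q\sigma^2$ adaptive queries. A query $a$ returns $H(a)$ plus independent $\cN(0,\sigma^2)$ noise. The procedure may be randomised, and it ends by returning an architecture $\hat a$. We call a random function $H\in\F$ \emph{$(Q,G,B)$-hard} if every $Q$-procedure satisfies
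\[
\Pro\big(\|H\|_\infty\le B\ \text{ and }\ \max H-H(\hat a)\ge G\big)\ge1/3 .
\]

\begin{lemma}\label{lem:red}
If a $(Q,G,B)$-hard function exists, then for every $T$,
\[
\mathcal R_T^\star,\ r_T^\star\ \gtrsim\ G\min\Big\{\frac TB,\ \sqrt{\frac{QT}{\log(e+QB^2)}}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $s^{-2}=C\log(e+QB^2)$ for a large absolute constant $C$, and let $\rho$ be the density of $\cN(0,s^2)$. Put
\[
\chi(z)=\min\{1,\max\{0,2-8|z|\}\},\qquad \delta=\min\Big\{\frac1{16B},\ s\sqrt{\frac Q{40T}}\Big\}.
\]
Draw $z_1,\dots,z_T$ independently with density proportional to $\rho\chi^2$, so that $|z_t|\le1/4$. If $\|H\|_\infty\le B$, set $\ell_t=\frac12-\delta H-z_t$. Otherwise set $\ell_t=\frac12$. These losses are admissible.

Fix a learner. For simple regret let $\hat a=A_{T+1}$, and for cumulative regret let $\hat a=A_t$ with $t$ uniform in $[T]$. In both cases the regret, averaged over the losses, is
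\begin{equation}\label{eq:gap}
\delta T\ \E\big[(\max H-H(\hat a))\,\one\{\|H\|_\infty\le B\}\big].
\end{equation}

Condition on an $H$ with $\|H\|_\infty\le B$. In round $t$ the learner in effect sees $y=\mu+z_t$, where $\mu=\delta H(A_t)$ and $|\mu|\le\delta B\le1/16$. The density of $y$ is proportional to $f^2$, where $f(y)=\sqrt{\rho(y-\mu)}\,\chi(y-\mu)$.

We simulate this by rejection sampling with $\sigma=s/\delta$. Query $A_t$, let $y$ be $\delta$ times the answer, and accept with probability $\chi(y)^2$. Repeat until a value is accepted. Its density is proportional to $\tilde f^2$, where $\tilde f(y)=\sqrt{\rho(y-\mu)}\,\chi(y)$. Each trial succeeds with probability at least $1/2$. Hence more than $40T$ queries are needed with probability at most $1/20$. Stopping at $40T\le Q\sigma^2$ queries gives a $Q$-procedure.

The functions $f$ and $\tilde f$ agree when $|y-\mu|\le1/16$, and $\chi$ is $8$-Lipschitz. So $\|f-\tilde f\|_2^2\le128\mu^2e^{-1/(512s^2)}$. Since $\|f\|_2^2\ge1/2$,
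\[
\Big\|\frac f{\|f\|_2}-\frac{\tilde f}{\|\tilde f\|_2}\Big\|_2^2\le\frac{4\|f-\tilde f\|_2^2}{\|f\|_2^2}\le h:=1024\,\delta^2B^2e^{-1/(512s^2)}.
\]
As $T\delta^2\le Q$, we have $Th\le1/400$ for large $C$. The bound $h$ holds after every history, so the real transcript and the unstopped simulated one have Hellinger affinity at least $(1-h/2)^T$. Their total variation distance is therefore at most $\sqrt{Th}\le1/20$.

By hardness, \eqref{eq:gap} is at least $(\frac13-\frac1{10})\delta TG$.
\end{proof}

The next lemma is the classical bandit lower bound \cite{exp3,chk} in this language.

\begin{lemma}\label{lem:blocks}
If $E$ contains $n$ disjoint edges of size $j$, there is a $(K^j/100,\,n/10,\,n)$-hard function.
\end{lemma}

\begin{proof}
Let $H(a)=\sum_{i\le n}\one\{a_{e_i}=\theta_i\}$, with independent uniform $\theta_i\in[K]^{e_i}$. Fix $i$ and condition on the other $\theta$'s. Let $\Pro_0$ be the law of the transcript when the $i$th term is deleted, and let $M_k$ count the queries with $a_{e_i}=k$. The relative entropy of $\Pro_0$ with respect to the law under $\theta_i=k$ is $\E_0M_k/(2\sigma^2)$. By the inequalities of Pinsker and Jensen,
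\[
\Pro(\hat a_{e_i}=\theta_i)\le K^{-j}+\sqrt{Q/(4K^j)}\le0.55 .
\]
So the gap $\max H-H(\hat a)$ lies in $[0,n]$ and has mean at least $0.45n$. It is then at least $n/10$ with probability at least $0.35/0.9>1/3$.
\end{proof}

\subsection{Every interaction structure}

In this subsection $L=\log eN$. A \emph{$D$-system} consists of a set $W$ of leaders, a disjoint set $O$ of followers, and a family $\mathcal S_i$ of $D$ distinct subsets of $W$ for each $i\in O$. We require that $S\cup\{i\}$ is contained in an edge whenever $S\in\mathcal S_i$.

\begin{lemma}\label{lem:extract}
Suppose that $\deg_U(i)\ge c$ for all $i\in U$, and let $0<p\le1/2$. Then there is a $D$-system with
\[
D=\lceil cp^{q-1}/2\rceil,\qquad |O|\ge2^{-q-3}|U|,\qquad |W|\le2^{q+3}p\,|O| .
\]
\end{lemma}

\begin{proof}
Put each member of $U$ into $W$ independently with probability $p$. Fix $i\in U$ and let $\mathcal L=\{e\setminus\{i\}:e\in E,\ i\in e\subseteq U\}$. Define
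\[
\mu(Z)=\sum_{S\in\mathcal L,\ S\supseteq Z}p^{|S\setminus Z|},
\]
and choose a set $Z$ that maximises $\mu$. Then $\mu(Z)\ge\mu(\emptyset)\ge cp^{q-1}$.

Let $X_i$ count the sets $S\in\mathcal L$ with $S\supseteq Z$ and $S\setminus Z\subseteq W$. Then $\E X_i=\mu(Z)$. Grouping pairs $(S,S')$ by $Y=S\cap S'$ gives
\[
\E X_i^2\le\sum_{S\in\mathcal L,\ S\supseteq Z}p^{|S\setminus Z|}\sum_{Z\subseteq Y\subseteq S}\mu(Y)\le2^{q-1}\mu(Z)^2 .
\]
By the Paley--Zygmund inequality, $X_i\ge D$ with probability at least $2^{-q-1}$. This event is independent of whether $i\in W$.

Let $O=\{i\in U\setminus W:X_i\ge D\}$. For $i\in O$, let $\mathcal S_i$ consist of $D$ of the sets $S\setminus Z$ counted by $X_i$, which are distinct. We have $\E|O|\ge2^{-q-2}|U|$, so $|O|-|W|/(2^{q+3}p)$ has mean at least $2^{-q-3}|U|$. Any outcome that reaches this value has the required properties.
\end{proof}

\begin{lemma}\label{lem:hide}
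For each $q\ge2$ there is a constant $C\ge1$ with the following property. Suppose that there is a $D$-system with $n$ followers, where $n\ge CL^2|W|$ and $D\ge CL^{q+1}$. Then there is a $\big(D/(CL^{q-1}),\,n/(CL),\,4n\big)$-hard function.
\end{lemma}

\begin{proof}
We take $C$ large in terms of $q$. In particular $D\ge2$, so $W\neq\emptyset$ and $n\ge CL^2$.

\emph{Step 1: a modified Gaussian.}
Let $\omega^2=200L$ and $\gamma=1/(12\omega^2)$. Let $\nu$ be the probability measure whose density with respect to $\cN(0,1)$ is
\[
w(z)=\frac{1-\cos\omega z}{1-e^{-\omega^2/2}} .
\]
For $f(z)=ze^{-z^2/2}$, three integrations by parts give
\[
\int_0^\infty f(z)\cos\omega z\,dz=-\frac1{\omega^2}+\frac1{\omega^3}\int_0^\infty f'''(z)\sin\omega z\,dz\le-\frac1{2\omega^2}.
\]
Here we used $\omega>14$ and $f'''(z)=-(z^4-6z^2+3)e^{-z^2/2}$, for which Cauchy--Schwarz gives $\int_0^\infty|f'''|\le\sqrt{12\pi}<7$. Let $m_0=\sqrt{2/\pi}$ be the mean absolute value of a standard Gaussian. For $\xi\sim\nu$ we obtain
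\begin{equation}\label{eq:gain}
\E|\xi|\ge m_0+\frac{m_0}{2\omega^2}\ge m_0+4\gamma,\qquad \E\xi^2\le\sup w\le2.01 .
\end{equation}

\emph{Step 2: the construction.}
Map $[K]$ onto $\{\pm1\}$. Write $x\in\{\pm1\}^W$ and $y\in\{\pm1\}^O$ for the signs chosen by the leaders and the followers. Define the unit vectors
\[
\varphi_i(x)=D^{-1/2}\Big(\prod_{j\in S}x_j\Big)_{S\in\mathcal S_i}.
\]
Draw independently a uniform $x^\star\in\{\pm1\}^W$ and, for each $i\in O$, variables $Z_i\sim\cN(0,I_D)$ and $\xi_i\sim\nu$. Put $v_i=\varphi_i(x^\star)$ and $\zeta_i=\ip{Z_i}{v_i}$, and set
\[
J_i=Z_i+(\xi_i-\zeta_i)v_i,\qquad H(x,y)=\sum_{i\in O}y_i\ip{J_i}{\varphi_i(x)} .
\]
Every monomial of $H$ is supported inside an edge, so $H\in\F$.

Fix a $Q$-procedure with $Q=D/(CL^{q-1})$, and include its internal randomness in the transcript. Let $\Pro$ be the law just described. Let $\Pro_0$ be the law in which $J_i=Z_i$, with $x^\star$ still drawn but not used. The joint law of $x^\star$, $(J_i)$ and the transcript satisfies
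\begin{equation}\label{eq:lr}
\frac{d\Pro}{d\Pro_0}=\prod_{i\in O}w(\ip{J_i}{v_i}).
\end{equation}
Let $x^{(t)}$ and $\hat x$ be the leaders' signs in the $t$th query and in the output. Let $\cE$ be the event that, for every $i\in O$,
\[
s_i:=\sigma^{-2}\sum_t\ip{\varphi_i(x^{(t)})}{v_i}^2\le1
\qquad\text{and}\qquad|\ip{\varphi_i(\hat x)}{v_i}|\le\gamma/3 .
\]
This event is determined by $x^\star$ and the transcript.

\emph{Step 3: $\cE$ is likely under $\Pro_0$.}
Under $\Pro_0$ the transcript is independent of $x^\star$, so we may condition on it. For fixed $x$, the quantity $\ip{\varphi_i(x)}{\varphi_i(x^\star)}$ is a polynomial in $x^\star$ of degree at most $q-1$, with second moment $1/D$. Bonami's inequality \cite[Theorem 9.21]{od} states that a polynomial $P$ of degree at most $k$ in independent uniform signs has $\|P\|_r\le(r-1)^{k/2}\|P\|_2$ for $r\ge2$. Take $r=14L$ and put $\lambda=(14L)^{q-1}/D$. With Minkowski's inequality we get
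\[
\|s_i\|_{7L}\le Q\lambda,\qquad\big\|\ip{\varphi_i(\hat x)}{v_i}^2\big\|_{7L}\le\lambda .
\]
For large $C$ we have $eQ\lambda\le1$ and $e\lambda\le\gamma^2/9$. Markov's inequality and a union bound give $\Pro_0(\cE)\ge1-2ne^{-7L}\ge0.99$.

\emph{Step 4: $\cE$ is likely under $\Pro$.}
Work under $\Pro_0$ and fix $i$. Condition on $x^\star$, the transcript, the $Z_j$ with $j\ne i$, and the component of $Z_i$ orthogonal to $v_i$. The $t$th answer is the sum of $\pm\zeta_i\ip{\varphi_i(x^{(t)})}{v_i}$, a quantity fixed by the conditioning, and $\cN(0,\sigma^2)$ noise. Each query is a function of the earlier answers and the internal randomness, so the choice of queries adds no factor to the likelihood. By Bayes' rule, $\zeta_i$ is conditionally Gaussian with variance $1/(1+s_i)$.

On $\cE$ this variance is at least $1/2$. Whatever the conditional mean of $\zeta_i$, the conditional expectation of $\cos\omega\zeta_i$ is then at most $e^{-\omega^2/4}$. So that of $w(\zeta_i)$ is at least $1-e^{-50L}$. Since $w\ge0$, we can remove the factors of \eqref{eq:lr} one at a time:
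\[
\Pro(\cE)=\E_0\Big[\one_{\cE}\prod_iw(\zeta_i)\Big]\ge(1-e^{-50L})^n\,\Pro_0(\cE)\ge0.98 .
\]

\emph{Step 5: the gap.}
Let $V(x)=\sum_i|\ip{Z_i}{\varphi_i(x)}|$. It has mean $nm_0$ and is a $\sqrt n$-Lipschitz function of $(Z_i)$. By Gaussian concentration,
\[
\Pro\big(\max_xV(x)>n(m_0+\gamma)\big)\le2^{|W|}e^{-n\gamma^2/2}\le0.01 .
\]
By \eqref{eq:gain} and Chebyshev's inequality, $n(m_0+3\gamma)\le\sum_i|\xi_i|\le2n$ with probability at least $0.99$.

With probability at least $0.96$, these two bounds and $\cE$ all hold. In that case $\sum_i|\xi_i-\zeta_i|\le2n+V(x^\star)\le3n$, so for all $x$ and $y$,
\[
|H(x,y)|\le n(m_0+\gamma)+3n\max_i|\ip{\varphi_i(x)}{v_i}| .
\]
This gives $\|H\|_\infty\le4n$ and $H(\hat a)\le n(m_0+2\gamma)$. On the other hand, $\max_yH(x^\star,y)=\sum_i|\xi_i|\ge n(m_0+3\gamma)$. The gap is at least $n\gamma\ge n/(CL)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
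Choose $j$ to maximise $j\sqrt{c_j}$, and put $c=c_j$ and $U=\{i:c_i\ge c\}$. Then $|U|\ge j$, and
\begin{equation}\label{eq:level}
\Gamma\le j\sqrt c\,\sum_{i\le N}\frac1i\le L\,|U|\sqrt c .
\end{equation}
For $q\ge2$, let $C$ be the constant of Lemma~\ref{lem:hide} and put $p=1/(2^{q+3}CL^2)$.

Suppose first that $q\ge2$ and $cp^{q-1}/2\ge CL^{q+1}$. Lemmas~\ref{lem:core}(a), \ref{lem:extract} and~\ref{lem:hide} give a $(Q,n/(CL),4n)$-hard function with $n\gtrsim|U|$ and $Q\gtrsim cL^{-3(q-1)}$. Also $QB^2\le16N^{q+1}$, because $D\le c\le N^{q-1}$. By Lemma~\ref{lem:red}, both regrets are
\[
\gtrsim\min\big\{T/L,\ L^{-3q/2}\,|U|\sqrt{cT}\big\},
\]
and \eqref{eq:level} completes this case.

Otherwise $c\lesssim L^{3q-1}$. This includes $q=1$, where $c=1$. Then \eqref{eq:level} gives $N\gtrsim\Gamma L^{-(3q+1)/2}$. Lemma~\ref{lem:blocks}, applied to the singletons, gives a $(1/50,N/10,N)$-hard function. By Lemma~\ref{lem:red}, both regrets are
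\[
\gtrsim\min\big\{T,\ N\sqrt{T/L}\big\}\gtrsim L^{-3q/2-1}\min\big\{T,\ \Gamma\sqrt T\big\}.\qedhere
\]
\end{proof}

\subsection{The dependence on the number of operations}

We need a standard form of moment matching.

\begin{lemma}\label{lem:moments}
Let $h\ge1$ be an integer and $\Lambda=5+2000h^2$. There are probability measures $\nu_0,\nu_1$ on $[0,\Lambda]$ with the same moments up to order $h$, such that $\nu_0(\{0\})\ge0.99$ and $\nu_1([5,\Lambda])=1$.
\end{lemma}

\begin{proof}
Let $t_0<\dots<t_h$ be the extreme points of the Chebyshev polynomial $\mathsf T_h$, mapped affinely onto $[5,\Lambda]$. Lagrange interpolation gives weights with $f(0)=\sum_j\beta_jf(t_j)$ for all polynomials $f$ of degree at most $h$. The weights alternate in sign, so
\[
\sum_j|\beta_j|=\mathsf T_h\Big(1+\frac{10}{\Lambda-5}\Big)\le\cosh(0.1)<1.01 .
\]
The measures $\delta_0+\sum_j\beta_j^-\delta_{t_j}$ and $\sum_j\beta_j^+\delta_{t_j}$ have the same moments up to order $h$, and their common mass is at most $1.01$. Normalising them gives $\nu_0$ and $\nu_1$.
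\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K}]
Now let $L=\log eNK$. We choose $C_1$ large in terms of $q$, and then $C$ large in terms of $C_1$.

Three cases follow from earlier results. If $q=1$, apply Lemmas~\ref{lem:red} and~\ref{lem:blocks} to the singletons. So let $q\ge2$. If $K\le CL^8$, use Theorem~\ref{thm:main} with $\Gamma\gtrsim N^{(q+1)/2}$. This loses a factor of order $L^{4q+3q/2+1}\le L^{6q}$. If $N\le CL^2$, apply the two lemmas to one edge of size $q$, which loses a factor of order $L^{q+3/2}$. From now on $K>CL^8$ and $N>CL^2$.

\emph{Step 1: the leaders.}
Put $K'=\lfloor K/2\rfloor$ and map $[K]$ onto $[K']\times\{\pm1\}$, so that agent $j$ chooses a pair $(k_j,y_j)$. Take $n=\lfloor N/2\rfloor$ followers and $q-1$ disjoint groups of $D$ leaders, where $D$ is the largest power of two not exceeding $N/(C_1L^2)$.

To a configuration of one group associate the unit vector $D^{-1/2}\sum_jy_j\mathbf e_{(j,k_j)}\in\R^{DK'}$. The configurations in which all $k_j$ are equal and $(y_j)$ is a row of a fixed Hadamard matrix give an orthonormal basis. Now take tensor products over the groups. A configuration $x$ of all leaders gives a unit vector in dimension $m=(DK')^{q-1}$. Let $\alpha_1(x),\dots,\alpha_m(x)$ be its coordinates in the product basis. Then $\sum_l\alpha_l(x)^2=1$, and for each $l$ some $x$ has $\alpha_l(x)=1$. Each $\alpha_l$ is a sum of functions of $q-1$ leaders.

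\emph{Step 2: the construction.}
Apply Lemma~\ref{lem:moments} with $h=\lceil15L\rceil$, and note that $\Lambda\le K'$. Draw $l^\star$ uniformly from $[m]$. For each follower $i$ and each $l$, draw $\lambda_{il}$ independently, from $\nu_1$ if $l=l^\star$ and from $\nu_0$ otherwise. Given these, draw independent bits $b_{ikl}$ with mean $\lambda_{il}/K'$ and independent uniform signs $\epsilon_{ikl}$, for $k\in[K']$. Set
\[
H=\sum_{i}y_i\sum_{l}\epsilon_{ik_il}\,b_{ik_il}\,\alpha_l(x)\ \in\F,
\]
where $i$ runs over the followers. Call this law $\Pro$, and let $\Pro_0$ be the law in which all $\lambda_{il}$ come from $\nu_0$.

Put $\theta=1/(36\Lambda^2)$ and $Q=\theta K'm/100$, and fix a $Q$-procedure. Let $\cE$ be the event that
\[
\sigma^{-2}\sum_t\alpha_{l^\star}(x^{(t)})^2\le\theta K'\qquad\text{and}\qquad|\alpha_{l^\star}(\hat x)|\le1/10 .
\]
Under $\Pro_0$ the index $l^\star$ is independent of the transcript. Markov's inequality gives $\Pro_0(\cE)\ge0.99-100/m\ge0.98$.

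\emph{Step 3: $\cE$ is likely under $\Pro$.}
Fix $l^\star$. Abort the procedure just before any query that would violate the first condition of $\cE$, and count this as a failure of $\cE$. This leaves the probability of $\cE$ unchanged under every law. We pass from $\Pro_0$ to $\Pro$ by changing the law of $\lambda_{il^\star}$ for one follower $i$ at a time.

For one such change, condition on the internal randomness, on all signs, and on all bits other than $b_k:=b_{ikl^\star}$, $k\in[K']$. After known terms are subtracted and the result is divided by $\sigma$, query $t$ returns $o_t=\beta_tb_{k(t)}+\cN(0,1)$. Here $k(t)$ and $\beta_t$ are determined by the past, and $\sum_t\beta_t^2\le\theta K'$. Let $\E_\emptyset$ denote expectation when all $b_k$ are zero, and put $w_k=\exp\sum_{t:k(t)=k}(\beta_to_t-\beta_t^2/2)$. The probability of $\cE$ given $\lambda_{il^\star}=\lambda$ is the polynomial
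\[
f(\lambda)=\E_\emptyset\Big[\one_\cE\prod_{k}\Big(1+\frac\lambda{K'}(w_k-1)\Big)\Big].
\]

We bound $f$ for complex $\lambda$. Let $\psi(w)=\sqrt{\theta+(w-1)^2}\ge|w-1|$. With $u=w-1$,
\[
\tfrac12w^2\psi''(w)\le\frac{(1+u^2)\,\theta}{(\theta+u^2)^{3/2}}\le\frac2{\sqrt\theta}.
\]
Under $\E_\emptyset$, query $t$ multiplies the running value of $w_{k(t)}$ by a driftless geometric Brownian motion run for time $\beta_t^2$. By It\^o's formula, $\psi(w_{k(t)})$ grows by at most $2\beta_t^2/\sqrt\theta$ in conditional expectation. Hence, for $z=|\lambda|/K'$, the running value of
\[
\exp\Big(-\frac{2z}{\sqrt\theta}\sum_t\beta_t^2\Big)\prod_k\big(1+z\psi(w_k)\big)
\]
is a supermartingale. It starts at $(1+z\sqrt\theta)^{K'}$. Therefore $|f(\lambda)|\le e^{3|\lambda|\sqrt\theta}$, which is at most $e$ for $|\lambda|\le2\Lambda$.

By Cauchy's estimate, the coefficient of $\lambda^j$ in $f$ is at most $e(2\Lambda)^{-j}$ in absolute value. The moments of $\nu_0$ and $\nu_1$ agree up to order $h$, so
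\[
\Big|\int f\,d\nu_1-\int f\,d\nu_0\Big|\le\sum_{j>h}e\,2^{-j}=e\,2^{-h}.
\]
Summing over the followers gives $\Pro(\cE)\ge0.98-ne2^{-h}\ge0.97$.

\emph{Step 4: the gap.}
Let $(\lambda^0,b^0)$ agree with $(\lambda,b)$ for $l\ne l^\star$, and redraw the entries with $l=l^\star$ using $\nu_0$. Put
\[
M_i(x)=\max_k\Big|\sum_l\epsilon_{ikl}\,b^0_{ikl}\,\alpha_l(x)\Big| .
\]
Then $|H|\le\sum_iM_i(x)+n|\alpha_{l^\star}(x)|$ at every architecture with leader configuration $x$.

Fix $x$, and call $l$ heavy if $|\alpha_l(x)|>\tau:=1/(10L)$. There are at most $\tau^{-2}$ heavy indices. Their contribution to $M_i(x)$ is at most
\[
\Big(\sum_l\alpha_l(x)^2\,\one\{\lambda^0_{il}>0\}\Big)^{1/2}+\#\big\{(k,l,l'):l<l'\text{ heavy},\ b^0_{ikl}=b^0_{ikl'}=1\big\},
\]
whose mean is at most $0.1+\tau^{-4}\Lambda^2/K'$. By \eqref{eq:max}, the other indices contribute at most $\sqrt{2\Lambda L/K'}+\tau L/3$ in mean. Since $K>CL^8$, we obtain $\E M_i(x)\le0.2$.

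Hoeffding's inequality for the signs gives $\Pro(M_i(x)>u)\le2K'e^{-u^2/2}$. So the $M_i(x)$ are sub-Gaussian with variance factor $\mathcal O(L)$, and they are independent. Hence $\sum_iM_i(x)>0.3n$ has probability at most $e^{-\kappa n/L}$, for an absolute constant $\kappa>0$. There are at most $e^{qDL}\le e^{qN/(C_1L)}$ configurations $x$. For large $C_1$ and $C$, with probability at least $0.99$ we therefore have $\sum_iM_i(x)\le0.3n$ for all $x$. In that case $\|H\|_\infty\le2n$, and on $\cE$ we also have $H(\hat a)\le0.4n$.

Choosing $x$ with $\alpha_{l^\star}(x)=1$ shows that $\max H$ is at least the number of followers $i$ for which some $b_{ikl^\star}$ equals $1$. Each follower fails this with probability at most $e^{-5}$. By Markov's inequality, $\max H\ge n/2$ with probability at least $0.98$.

Thus $H$ is $(Q,n/10,2n)$-hard, with $Q\gtrsim N^{q-1}K^qL^{-2q-2}$ and $\log(e+4Qn^2)\lesssim L$. By Lemma~\ref{lem:red}, both regrets are $\gtrsim L^{-q-3/2}\min\{T,\sqrt{N^{q+1}K^qT}\}$.
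\end{proof}

\end{document}
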